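\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Limits of Graph Convolutions in Multi-block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
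\noindent Graph convolutions let a network classify nodes whose features alone are too noisy. In the standard models, the gain is a power of the expected degree $\Delta$. We determine this power for every contextual stochastic block model with finitely many blocks, isotropic Gaussian features, comparable edge probabilities and equal expected degrees. The results hold for any fixed number $k$ of convolutions on $n$ nodes, when $\log^2 n\le\Delta\le n^{(1-\eps)/(2k)}$.
First, we express the threshold for perfect classification, up to a constant factor, as an optimization over rooted trees. No network of any depth or width succeeds below the threshold, and a ReLU network of constant size with skip connections succeeds above it.
Second, we show that the exponents which occur are exactly the positive rational numbers.
Finally, we show that the placement of the convolutions can change the exponent. For XOR features on an arbitrarily small perturbation of the two-block graph model, a two-layer network with $k-1$ convolutions in its first layer and one in its second attains the optimal exponent $(2k-1)/4$. Networks with all $k$ convolutions in the last layer cannot exceed $k/4$.
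\end{abstract}

\section{Introduction}
A graph convolution \cite{kipf} averages the representations of neighbouring nodes. A common way to measure its value is to sample data from a contextual stochastic block model (CSBM) \cite{dsmm} and ask how close the means of the features can be before perfect classification becomes impossible. For two Gaussian classes, one convolution lowers the required distance by a factor of about $\Delta^{-1/2}$, where $\Delta$ is the expected degree \cite{bfj21}.

Baranwal, Fountoulakis and Jagannath \cite{bfj22} studied multi-layer networks on an XOR mixture and obtained the factor $\Delta^{-1/4}$. Their networks perform equally well for every placement of the convolutions after the first layer, and they remark that their analysis extends to more than two blocks. They also ask for a negative result that bounds the gain available to any network. We look for the rule behind the exponents $1/2$ and $1/4$. Given a block model and a budget of $k$ convolutions, what is the best possible exponent, and does it matter where the convolutions are placed?

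\paragraph{Related work.}
Repeated linear convolutions are analysed in \cite{wbf,vinas}. For two classes, \cite{wbf} shows that each corrected convolution gains a factor of order $\Delta^{-1/2}$ until saturation. The multi-class bounds of \cite{vinas} assume that the block means remain distinct after $k$ averaging steps. That assumption is the simplest case of our formula, and it fails for the XOR model. For one hop and two classes, \cite{wei} finds that nonlinear propagation helps substantially only when the features are very informative. We find that with more blocks and more hops, it can give a polynomial gain for vanishingly weak features. Local classifiers at bounded degree and fixed signal are studied in \cite{bfj23,bar26}. Recursive $\chi^2$ bounds on trees appear in \cite{jm,clr}, where the answer is governed by a linearization of the recursion. In our setting the linear terms can cancel, so terms of every order must be kept.

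Trees are known to characterize what message passing can distinguish when there is no noise \cite{dvorak,dgr,boker}. In the same spirit, \cite{ccb} separates message passing from MLPs applied to linearly propagated features. Our formula adds the amount of signal that each tree requires. Without a graph, it is well known that the first unmatched moment controls inference from weakly separated Gaussian mixtures \cite{bnr,wy}. We borrow the tensor expansion used in that literature and iterate it along a branching process. The resulting exponent is analogous to the information exponent of \cite{bgj}. Our networks use colour coding \cite{ayz} to prevent messages from backtracking. Our placement example lets edges depend on the features within a class, an effect studied for one convolution in \cite{lee}. To our knowledge, matching thresholds for general multi-block models were not previously known.

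\paragraph{Our contributions.}
Let $\gamma$ denote the scale of the means relative to the noise.
\begin{enumerate}
\item We give a formula for the smallest $\gamma$ at which $k$ convolutions classify all nodes. It is sharp up to a constant factor, including the power of $\log n$. The lower bound holds for every function of the $k$-hop neighbourhood, and the upper bound uses a bounded number of neurons. In particular, the exponent $1/4$ of \cite{bfj22} is optimal for one convolution in our range of degrees.
\item We show that the exponent is always rational, and that every positive rational number is the exponent of some model and some $k$.
\item We give a model with the same features and the same class-level edge probabilities as that of \cite{bfj22}, in which the placement changes the threshold by a power of $\Delta$. Up to logarithms, two convolutions in different layers succeed at $\gamma=\Delta^{-3/4}$. Two in the same layer need $\gamma\ge\Delta^{-5/8}$, and two in the last layer need $\gamma\ge\Delta^{-1/2}$, whatever the size of the network.
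\end{enumerate}
Section~\ref{prelims} defines the model and the networks. Section~\ref{results} states the theorems and outlines the arguments. Complete proofs are in Appendix~\ref{proofs}.

\section{Preliminaries}\label{prelims}
\subsection{Description of the data model}\label{model}
A \emph{model} consists of the following objects, none of which depends on $n$:
\begin{itemize}
\item a finite set $\cS$ of blocks, with a prior $\pi$ of full support;
\item means $m=(m_1,\dots,m_d):\cS\to[-1,1]^d$ and a surjective class map $y:\cS\to\{0,1\}$;
\item a symmetric kernel $K:\cS^2\to(0,\infty)$ such that $B_{ab}=K(a,b)\pi_b$ is a stochastic matrix.
\end{itemize}
Each node $i\in[n]$ independently receives a block $a_i\sim\pi$, the class $y(a_i)$, and a feature vector $X_i\sim\mathcal N(\gamma m(a_i),I_d)$. Given the blocks, distinct nodes $i,j$ are joined independently with probability $\Delta K(a_i,a_j)/n$. The condition on $B$ says that all blocks have the same expected degree. A class may contain several blocks, so its features follow a finite Gaussian mixture. We let $B$ act on functions by $(Bf)(a)=\sum_bB_{ab}f(b)$.

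Our main example has eight equally likely blocks $(m,\kappa)$, with $m\in\{\pm e_1,\pm e_2\}$ and $\kappa\in\{0,1\}$. Put $s=m_2^2-m_1^2\in\{\pm1\}$ and $y=(1+s)/2$. For $0<\Gamma<1$ and $0\le\lambda\le1$, let
\begin{equation}\label{eq:xor}
K\big((m,\kappa),(m',\kappa')\big)=1+\Gamma ss'+\lambda\kappa\kappa'\inner{m,m'}.
\end{equation}
We call this model $\mathrm{XOR}(\lambda)$. For $\lambda=0$ it is the XOR-CSBM of \cite{bfj22}, with $p=(1+\Gamma)\Delta/n$, $q=(1-\Gamma)\Delta/n$, unit variance, and distance $\sqrt2\gamma$ between the means. For $\lambda>0$, half of the nodes also prefer neighbours from their own mixture component. The law of the features is unchanged, and the intra-class and inter-class edge probabilities are still $p$ and $q$.

\subsection{Network architecture}
Let $\bA$ be the adjacency matrix with self-loops, $\mathbf D$ its degree matrix, and $\bM=\mathbf D^{-1}\bA$. Starting from the feature matrix $\bH^{(0)}=\bX$, a network with $L$ layers computes
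\[
f^{(l)}=\bM^{k_l}\bH^{(l-1)}\bW^{(l)}+\bH^{(l-1)}\bW_0^{(l)}+\mathbf b^{(l)},\qquad \bH^{(l)}=\mathrm{ReLU}(f^{(l)}).
\]
It predicts class $1$ at node $i$ when the scalar $f^{(L)}_i$ is nonnegative. Its \emph{placement} is $(k_1,\dots,k_L)$, and it uses $k=\sum_lk_l$ convolutions. We call it \emph{plain} if all skip weights $\bW_0^{(l)}$ vanish. Plain networks are those of \cite{bfj22}. The norm constraints imposed there can be met by a rescaling that leaves the predictions unchanged.

The \emph{$k$-neighbourhood} of $i$ consists of the nodes within distance $k$ of $i$, their features, and the edges with an endpoint within distance $k-1$. A classifier is \emph{$k$-local} if it applies one measurable function to the isomorphism class of each rooted $k$-neighbourhood. Every network with $k$ convolutions is $k$-local, for any depth, width and activations. Classifiers may depend on the model and on $n,\Delta,\gamma$, and may be trained on independent data. They may not be fitted to the sample being classified.

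\section{Results}\label{results}
All results are under the following assumption. Constants may depend on the model, $k$ and $\eps$.
\begin{assumption}\label{ass}
The integer $k\ge1$ and the number $\eps\in(0,1)$ are fixed, $0<\gamma\le1$, and $\log^2n\le\Delta\le n^{(1-\eps)/(2k)}$.
\end{assumption}

\subsection{Setting up the tree moments}
A \emph{marked tree} $T$ is a finite rooted tree in which each vertex carries a finite, possibly empty, multiset of marks from $[d]$. Let $v(T)$ be its number of vertices and $r(T)$ its total number of marks. We write $T'\subseteq T$ if $T'$ is a subtree that contains the root and keeps the marks of its vertices. If the root of $T$ has marks $c_1,\dots,c_r$ and its children carry the subtrees $T_1,\dots,T_j$, define a function on $\cS$ by
\[
t_T=m_{c_1}\cdots m_{c_r}\,(Bt_{T_1})\cdots(Bt_{T_j}).
\]
Empty products equal $1$. Thus edges represent averaging over neighbours, and vertices represent multiplication. For example, a single vertex marked twice by $c$ gives $m_c^2$. An unmarked root with two children, each marked by $c$, gives $(Bm_c)^2$.

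Let $\mathrm{Sep}_k(a,b)$ be the set of marked trees of depth at most $k-1$ with $(Bt_T)(a)\ne(Bt_T)(b)$. We say that these trees \emph{separate} $a$ and $b$. Define the signal-to-noise ratio
\begin{equation}\label{eq:S}
S_k=\min_{y(a)\ne y(b)}\ \max_{T\in\mathrm{Sep}_k(a,b)}\ \min_{T'\subseteq T}\ \gamma^{2r(T')}\Delta^{v(T')},
\end{equation}
where an empty maximum is $0$. Lemma~\ref{lem:small} shows that only finitely many trees need to be examined.

\subsection{The limit of improvement through graph convolutions}
\begin{theorem}\label{thm:main}
For every model, the following hold.
\begin{enumerate}
\item There are constants $c_1,C_1>0$ such that if $S_k\le c_1\log n$, then any $k$-local classifier misclassifies at least $c_1ne^{-C_1S_k}\ge n^{1-\eps}$ nodes with probability $1-o(1)$.
\item For every $c>0$ there is a constant $C$ such that if $S_k\ge C\log n$, then some network with $k$ convolutions and at most $C$ neurons classifies all nodes correctly with probability $1-O(n^{-c})$.
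\end{enumerate}
\end{theorem}

Solving for $\gamma$ gives the threshold.
\begin{corollary}\label{cor:threshold}
Let
\[
\gamma_k^*=\max_{y(a)\ne y(b)}\ \min_{T\in\mathrm{Sep}_k(a,b)}\ \max_{T'\subseteq T,\ r(T')\ge1}\left(\frac{\log n}{\Delta^{v(T')}}\right)^{1/(2r(T'))},
\]
where an empty minimum is $\infty$. There are constants $c,C>0$ such that, with probability $1-o(1)$, any $k$-local classifier makes an error if $\gamma\le c\gamma_k^*$, and a suitable network of constant size with $k$ convolutions makes none if $\gamma\ge C\gamma_k^*$.
\end{corollary}

In \eqref{eq:S}, each mark costs a factor $\gamma^2$, and each vertex earns a factor $\Delta$ because it can be placed at about $\Delta$ neighbours. The inner minimum accounts for saturation. Once a branch has been estimated accurately, more data in that branch no longer helps. The table lists three cases, which are verified in Appendix~\ref{sec:examples}.
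\begin{center}
\begin{tabular}{lll}
\toprule
Model & Optimal tree, of depth $k-1$ & $\gamma_k^*$\\
\midrule
Two blocks, opposite means & a path ending in one mark & $(\log n/\Delta^{k})^{1/2}$\\
$\mathrm{XOR}(0)$ & a path ending in two marks & $(\log n/\Delta^{k})^{1/4}$\\
$\mathrm{XOR}(\lambda)$, $\lambda>0$ & two paths, each ending in one mark & $(\log n/\Delta^{2k-1})^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
For $k=1$, the second row shows that the sufficient condition $\gamma\gtrsim\sqrt{\log n}/\Delta^{1/4}$ of \cite{bfj22} can be improved by a factor $(\log n)^{1/4}$ and no more.

Whenever $\gamma^*_k$ is finite, it lies between $\Delta^{-\vartheta_k}$ and $\Delta^{-\vartheta_k}\sqrt{\log n}$, where
\[
\vartheta_k=\min_{y(a)\ne y(b)}\ \max_{T\in\mathrm{Sep}_k(a,b)}\ \min_{T'\subseteq T,\ r(T')\ge1}\frac{v(T')}{2r(T')}.
\]
We call $\vartheta_k$ the \emph{exponent} of the model. It is a positive rational number, and the next theorem shows that there is no other restriction.

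\begin{theorem}\label{thm:rational}
For any positive integers $r_1,\dots,r_k$, there is a model with
\[
\gamma_k^*=\Delta^{-\vartheta_k}(\log n)^{1/(2r_1\cdots r_k)},\qquad
\vartheta_k=\frac12\left(\frac1{r_1}+\frac1{r_1r_2}+\dots+\frac1{r_1\cdots r_k}\right).
\]
As the model and $k$ vary, the exponents that occur are exactly the positive rational numbers.
\end{theorem}

\subsection{Placement of graph convolutions}
The optimal tree indicates where the nonlinearity belongs. In $\mathrm{XOR}(0)$ one should square the features and then average. In $\mathrm{XOR}(\lambda)$ one should average $k-1$ times, square, and average once more. Additional layers and neurons cannot make up for the wrong order.

\begin{theorem}\label{thm:placement}
Consider $\mathrm{XOR}(\lambda)$ with any fixed $\lambda\in(0,1]$, and let $k\ge2$.
\begin{enumerate}
\item For every $c>0$ there is a constant $C$ such that if $\gamma\ge C(\log n/\Delta^{2k-1})^{1/4}$, then a plain two-layer network with eight hidden neurons and placement $(k-1,1)$ classifies all nodes correctly with probability $1-O(n^{-c})$. So does a plain three-layer network with placement $(0,k-1,1)$.
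\item There is a constant $c_2>0$ such that if $\gamma\le c_2(\log n/\Delta^{k})^{1/4}$, then any network with placement $(0,\dots,0,k)$ misclassifies at least $n^{1-\eps}$ nodes with probability $1-o(1)$.
\item Let $k=2$ and $\gamma=o(\Delta^{-5/8}(\log\Delta)^{-1/8})$. Then any network with both convolutions in the same layer misclassifies at least $(\frac14-o(1))n$ nodes with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part one is optimal by Corollary~\ref{cor:threshold}. Parts two and three allow any depth, any width and skip connections. At $\gamma=\Delta^{-2/3}$ and $\Delta=n^{1/5}$, for instance, placement $(0,1,1)$ classifies every node, while $(0,2,0)$ and $(0,0,2)$ miss about a quarter of them or more. This does not contradict \cite{bfj22}, whose comparison of these placements concerns $\lambda=0$ and denser graphs. It shows that the equivalence of placements is not a general property of block models, even with the same features. The placement $(1,1)$ is that of the usual two-layer GCN \cite{kipf}, so a convolution in the first layer can also be part of an optimal network for XOR features.

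\subsection{Proof sketch}
Under Assumption~\ref{ass}, neighbourhoods are close to Poisson branching trees. Let $P_a^\ell$ be the law of the observed tree of depth $\ell$ when its root is in block $a$. Pairwise distances between these laws do not suffice for an induction on $\ell$, because mixing over the block of a child can cause cancellations. We therefore control every signed combination $\sum_au_aP_a^\ell$.

For part one of Theorem~\ref{thm:main}, the inner products of the likelihood ratios are exponentials of inner products from the previous depth. Expanding the exponential produces the products in the definition of $t_T$. The expansion is useful only among blocks that cannot yet be told apart reliably, so we apply it within clusters of such blocks.

For part two, we construct bounded messages whose expectations are exactly the weighted tree moments. These moments can be polynomially small, which seems to require very accurate networks. However, the bound from part one shows that an approximation error of size $\delta$ changes each signed combination of expectations by only $O(\delta)$ times its natural scale. Constant accuracy is therefore enough, and a linear correction makes the expectations exact.

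Theorem~\ref{thm:rational} uses nested parities to force a prescribed tree. Part two of Theorem~\ref{thm:placement} uses a symmetry to reduce to $\lambda=0$. For part three, two stacked convolutions pool the second neighbours into about $\sqrt\Delta$ groups, according to the degree of the intermediate node. Convolutions in different layers can examine about $\Delta$ groups separately.

\section{Conclusion and future work}
In the models considered here, rooted trees determine how much $k$ convolutions can help, and networks of constant size attain this limit. The shape of the optimal tree can make the placement of the convolutions essential.

Several questions remain open. We do not treat $\Delta^{2k}\gtrsim n$, where neighbourhoods can contain many cycles. That range includes the two-convolution regime of \cite{bfj22}. Our general upper bound uses skip connections and a compactness argument, so it gives no explicit bound on the number of neurons and says nothing about training. We also do not know whether the exponent $5/8$ in Theorem~\ref{thm:placement} is attained.

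\appendix
\section{Proofs}\label{proofs}
\subsection{Assumptions and notation}
Let $N=|\cS|$, and write $\inner{u,f}=\sum_au_af(a)$ for $u\in\R^{\cS}$. Unnumbered constants may change from line to line. A probability is \emph{negligible} if it is $O(n^{-c})$ for every $c$.

If the root of $T$ has $r$ marks and subtrees $T_1,\dots,T_j$, define the \emph{weight}
\[
w(T)=\gamma^{r}\prod_{i=1}^j\min\{1,\sqrt\Delta\,w(T_i)\}\le1.
\]
Taking the value $1$ in a minimum corresponds to deleting that branch. By induction,
\begin{equation}\label{eq:w}
\Delta w(T)^2=\min_{T'\subseteq T}\gamma^{2r(T')}\Delta^{v(T')}.
\end{equation}
A tree is \emph{small} if each vertex has fewer than $N$ marks and children in total. Let $\cT_\ell$ be the finite set of small trees of depth at most $\ell$, with $\cT_{-1}=\emptyset$. Define the seminorm
\[
|u|_\ell=\max_{T\in\cT_\ell}w(T)\,|\inner{u,t_T}|.
\]

In the \emph{ideal tree}, every vertex has $\mathrm{Poisson}(\Delta)$ children. The children of a vertex in block $a$ have independent blocks with law $B_{a\cdot}$, and features are drawn as in Section~\ref{model}. Let $P_a^\ell$ be the law of the shape and the features down to depth $\ell$, when the root is in block $a$. The blocks are not observed. Thus a sample from $P^\ell_a$ consists of a root feature $X\sim\mathcal N(\gamma m(a),I_d)$ and, independently, $D\sim\mathrm{Poisson}(\Delta)$ independent subtrees $\omega_1,\dots,\omega_D$ with law
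\[
Q_a=\sum_bB_{ab}P_b^{\ell-1}.
\]
We write $\E_a$ for expectation under $P_a^\ell$. When $\ell=0$, all terms that refer to children are omitted. For a signed measure $\nu$, let $\|\nu\|_P^2=\int(d\nu/dP)^2\,dP$.

\subsection{Elementary results}
For any $N$ functions $(f_a)_{a\in\cS}$ on $\cS$, we have the identity
\begin{equation}\label{eq:vanish}
\prod_{a\in\cS}\big(f_a-f_a(a)\big)=0,
\end{equation}
since the factor indexed by $a$ vanishes at $a$. It expresses a product of $N$ functions as a linear combination of its proper subproducts.

\begin{lemma}[Small trees suffice]\label{lem:small}
If $T$ separates $a$ and $b$, then so does a small tree $\tilde T$ obtained from $T$ by deleting marks and branches, and $w(\tilde T)\ge w(T)$. In particular, the extrema over $T$ defining $S_k$, $\gamma_k^*$ and $\vartheta_k$ are attained in $\cT_{k-1}$.
\end{lemma}
\begin{proof}
The function $t_T$ is linear in the product formed at any one vertex. If that product has at least $N$ factors, apply \eqref{eq:vanish} to $N$ of them. Repeating this writes $t_T$ as a linear combination of moments of small trees, one of which must separate $a$ and $b$. Deletions cannot decrease $w$, because all its factors are at most $1$. By \eqref{eq:w}, the score of $T$ in $\gamma_k^*$ is the least $\gamma$ with $\Delta w(T)^2\ge\log n$. Its score in $\vartheta_k$ is the largest $\vartheta$ with $\Delta w(T)^2\ge1$ at $\gamma=\Delta^{-\vartheta}$. So $\tilde T$ is at least as good as $T$ in all three formulas.
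\end{proof}

Call the blocks \emph{balanced} if each block $b$ has $n\pi_b\pm\sqrt n\log n$ nodes. By Chernoff's bound, outside an event of negligible probability, the blocks are balanced and all degrees lie in $[\Delta/2,2\Delta]$. The next lemma is a quantitative form of the usual coupling with a branching process \cite{mns}.

\begin{lemma}[Coupling]\label{lem:coupling}
Condition on a balanced assignment of blocks.
\begin{enumerate}
\item For any fixed set $R$ of at most $n^{\eps/4}$ nodes, the $k$-neighbourhoods of the nodes $i\in R$ can be coupled to equal independent samples from $P^k_{a_i}$ with probability $1-o(1)$, uniformly in $R$.
\item Fix a node $i$. There are trees $\omega_j\sim P_{a_j}^{k-1}$, indexed by the neighbours $j\ne i$ of $i$ and independent given these neighbours, such that the following holds outside an event of negligible probability. The $k$-neighbourhood of $i$ is a breadth-first tree plus at most $\log n$ extra edges. All but $2\log n$ neighbours $j$ are \emph{intact}, meaning that the branch rooted at $j$ equals $\omega_j$ and meets no extra edge.
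\item Let $\psi$ be a statistic bounded by a constant, and let $\bar\psi(a)=\int\psi\,dP_a^{k-1}$. For every $c>0$, with probability $1-O(n^{-c-1})$,
\[
\frac1{\deg(i)}\sum_j\psi(\omega_j)=(B\bar\psi)(a_i)+O\big(\sqrt{\log n/\Delta}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Explore breadth-first from $R$, with all nodes of $R$ initially discovered. To process a node of depth less than $k$, reveal its edges to undiscovered nodes, and make those neighbours its children. Stop if a node has more than $2\Delta$ children, which has negligible probability. At most $C|R|\Delta^{k-1}$ nodes are processed, and at most $C|R|\Delta^k\le\sqrt n$ are discovered.

Given the past, a processed node in block $a$ has independent binomial numbers of children in the blocks $b$, with means $\Delta B_{ab}+O(\Delta\log n/\sqrt n)$. The total variation distance from $\mathrm{Bin}(n',p')$ to $\mathrm{Poisson}(x)$ is at most $n'p'^2+|n'p'-x|$. We can therefore couple this step to the ideal tree with failure probability $O(\Delta\log n/\sqrt n)$. Matched vertices receive the same features. Below a failure, or after stopping, we complete the ideal trees independently.

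Finally, reveal the remaining pairs consisting of a processed node and a discovered node. The edges found are the extra edges. The numbers of failures and of extra edges are dominated by binomial variables with means
\[
C|R|\Delta^k\log n/\sqrt n\qquad\text{and}\qquad C|R|^2\Delta^{2k}/n.
\]
Both means are at most $n^{-\eps/5}$ for large $n$. Hence each count reaches an integer $t\ge1$ with probability at most $n^{-t\eps/5}$. Taking $t=1$ proves part one.

For part two, take $R=\{i\}$, begin coupling after the first step, and use $t=\lceil\frac12\log n\rceil$. A failure affects one branch, and an extra edge affects at most two. For part three, Chernoff's bound shows that $i$ has $\Delta B_{a_ib}+O(\sqrt{\Delta\log n})$ neighbours in each block $b$. Given the neighbours, apply Hoeffding's inequality.
\end{proof}

\begin{lemma}[From the tree to the graph]\label{lem:transfer}
Suppose that a $k$-local classifier has error probability $\delta\ge n^{-\eps/8}$ on the ideal tree with root block drawn from $\pi$. Then it misclassifies at least $(1-o(1))\delta n$ nodes with probability $1-o(1)$.
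\end{lemma}
\begin{proof}
Let $\delta_a\le\delta/\pi_a$ be its error probability under $P_a^k$. Condition on balanced blocks. Split each block $a$ into groups $R$ of size $\lfloor n^{\eps/4}\rfloor$, discarding the remainder. By part one of Lemma~\ref{lem:coupling} and Chebyshev's inequality, a group contains at least $(\delta_a-n^{-\eps/32}\delta)|R|$ errors with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for all but an $o(1)$ fraction of the groups in each block. Now sum over groups and use $\sum_a\pi_a\delta_a=\delta$.
\end{proof}

\subsection{Proof of Theorem 1 part one}\label{sec:lower}
Fix a depth $\ell\ge0$, and let $\cI=[d]\sqcup\cT_{\ell-1}$. For $c\in[d]$ and $T\in\cT_{\ell-1}$, define
\[
\phi_c=\gamma m_c,\quad\rho_c=1,\qquad
\phi_T=\min\{1,\sqrt\Delta w(T)\}\,Bt_T,\quad\rho_T=\max\{1,\sqrt\Delta w(T)\}.
\]
Also define the vector
\[
\mu(a)=\big(\rho_T\phi_T(a)\big)_{T\in\cT_{\ell-1}}=\big(\sqrt\Delta\,w(T)(Bt_T)(a)\big)_{T\in\cT_{\ell-1}}.
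\]
The functions $w(T)t_T$ with $T\in\cT_\ell$ are exactly the monomials $\phi^\beta=\prod_{\iota\in\cI}\phi_\iota^{\beta_\iota}$ of degree $|\beta|<N$. Since $|\phi_\iota|\le1$, identity \eqref{eq:vanish} and induction on the degree give
\begin{equation}\label{eq:mono}
|u|_\ell=\max_{|\beta|<N}|\inner{u,\phi^\beta}|,\qquad |\inner{u,\phi^\beta}|\le2^{N|\beta|}|u|_\ell\quad\text{for every }\beta.
\end{equation}

We prove uniform estimates by arguing along sequences of parameters $(\Delta,\gamma)$ with $\Delta\to\infty$. Call such a sequence \emph{regular} if each $\rho_\iota$ either stays bounded or tends to infinity. In the second case, call $\iota$ \emph{heavy}. Every sequence has a regular subsequence. After discarding finitely many terms, a heavy $T$ has $\phi_T=Bt_T$, which does not depend on the parameters.

Given a regular sequence, partition $\cS$ into \emph{clusters} according to the values of the heavy functions. Choose a base block $o$ in each cluster $G$. For $a\in G$ and a function $\Phi$ of $\zeta\in\mathbb C^{\cI}$, put
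\[
\delta_a=\big(\gamma m(a)-\gamma m(o),\ \mu(a)-\mu(o)\big)\in\R^{\cI},\qquad
\Lambda_G(\Phi)=\sum_{a\in G}u_a\Phi(\delta_a).
\]

\begin{lemma}\label{lem:cluster}
Along a regular sequence, there is a constant $C_0$ such that for all $u$, $G$ and $\beta$,
\[
|\Lambda_G(\zeta^\beta)|\le C_0^{|\beta|+1}|u|_\ell.
\]
Conversely, $|u|_\ell\le N2^N\max_{G,\,|\beta|<N}|\Lambda_G(\zeta^\beta)|$. Moreover, every entire function $\Phi$ satisfies
\begin{equation}\label{eq:entire}
|\Lambda_G(\Phi)|\le C|u|_\ell\sup_{\|\zeta\|_\infty\le2C_0}|\Phi(\zeta)|.
\end{equation}
\end{lemma}
\begin{proof}
By interpolation, the indicator of $G$ is a fixed polynomial in the heavy functions. The heavy coordinates of $\delta_a$ vanish. Every other coordinate equals $\rho_\iota(\phi_\iota(a)-\phi_\iota(o))$ with $\rho_\iota$ bounded. So $\mathbf 1_G(a)\delta_a^\beta$ is a polynomial in $\phi(a)$ of degree at most $|\beta|+N$, whose coefficients have absolute sum at most $C^{|\beta|+1}$. The first bound follows from \eqref{eq:mono}.

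For the converse, split $\inner{u,\phi^\beta}$ over the clusters and expand $\phi_\iota(a)=\phi_\iota(o)+\delta_{a,\iota}/\rho_\iota$, using $\rho_\iota\ge1$. Finally, Cauchy's estimate bounds the Taylor coefficient of $\zeta^\beta$ in $\Phi$ by $(2C_0)^{-|\beta|}$ times the supremum in \eqref{eq:entire}. Summing over $\beta$ proves \eqref{eq:entire}.
\end{proof}

\begin{proposition}[Information in the ideal tree]\label{prop:info}
Let $\bar P^\ell=N^{-1}\sum_aP_a^\ell$. For every $\ell\ge0$ there is a constant $C$ such that for all $\Delta\ge C$, $\gamma\in(0,1]$ and $u\in\R^\cS$,
\[
\Big\|\sum_au_aP_a^\ell\Big\|_{\bar P^\ell}\le C|u|_\ell.
\]
Along a regular sequence, each cluster $G$ with base $o$ also satisfies
\begin{equation}\label{eq:clusterbound}
\Big\|\sum_{a\in G}u_aP_a^\ell\Big\|_{P_o^\ell}\le C'|u|_\ell,
\end{equation}
where $C'$ may depend on the sequence but not on $u$.
\end{proposition}
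\begin{proof}
We use induction on $\ell$. Since $B$ has positive entries, $Q_o\ge c\bar P^{\ell-1}$ for every block $o$. The induction hypothesis gives, for every $x\in\R^\cS$,
\begin{equation}\label{eq:Q}
\sqrt\Delta\,\Big\|\sum_ax_aQ_a\Big\|_{Q_o}\le C\sqrt\Delta\,|B^\top x|_{\ell-1}=C\Big\|\sum_ax_a\mu(a)\Big\|_\infty.
\end{equation}
For $\ell=0$ no such bound is needed. In the Hilbert space $\R^d\oplus L^2(Q_o)$, set
\[
\xi_a=\Big(\gamma m(a)-\gamma m(o),\ \sqrt\Delta\,\Big(\frac{dQ_a}{dQ_o}-1\Big)\Big).
\]
The likelihood ratio $dP^\ell_a/dP^\ell_o$ is the Gaussian likelihood ratio at the root times $\prod_{j\le D}\frac{dQ_a}{dQ_o}(\omega_j)$. The Gaussian moment generating function and the formula $\E x^D=e^{\Delta(x-1)}$ give
\begin{equation}\label{eq:gram}
\E_o\Big[\frac{dP_a^\ell}{dP_o^\ell}\,\frac{dP_b^\ell}{dP_o^\ell}\Big]=\exp\inner{\xi_a,\xi_b}
\qquad\text{for all blocks }a,b,o.
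\end{equation}

Now take a regular sequence and a cluster $G$ with base $o$. Let $x$ be supported on $G$. Applying \eqref{eq:Q} to $x-(\sum_ax_a)\mathbf 1_{\{o\}}$ gives $\|\sum_ax_a\xi_a\|\le C\|\sum_ax_a\delta_a\|_2$. Hence there is a linear map of norm at most $C$ that sends $\delta_a$ to $\xi_a$ for all $a\in G$. Its $r$th tensor power has norm at most $C^r$. By \eqref{eq:gram} and Lemma~\ref{lem:cluster},
\begin{align*}
\Big\|\sum_{a\in G}u_aP_a^\ell\Big\|^2_{P_o^\ell}
&=\sum_{r\ge0}\frac1{r!}\Big\|\sum_{a\in G}u_a\xi_a^{\otimes r}\Big\|^2
\le\sum_{r\ge0}\frac{C^{2r}}{r!}\Big\|\sum_{a\in G}u_a\delta_a^{\otimes r}\Big\|_2^2\\
&\le|u|_\ell^2\sum_{r\ge0}\frac{C^{2r}|\cI|^rC_0^{2r+2}}{r!}.
\end{align*}
This proves \eqref{eq:clusterbound}. Since $\bar P^\ell\ge P_o^\ell/N$, summing over clusters proves the first bound along every regular sequence. If no uniform constant existed, we could choose a sequence that violates the bound with $C=1,2,\dots$. A regular subsequence would then give a contradiction.
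\end{proof}

\begin{proof}[Proof of part one of Theorem~\ref{thm:main}]
Take $\ell=k$, and let $a,b$ attain the minimum in \eqref{eq:S}. Only separating trees contribute to $\mu(a)-\mu(b)$, so \eqref{eq:w} gives $\|\mu(a)-\mu(b)\|_\infty^2\le4S_k$. By \eqref{eq:Q} and \eqref{eq:gram} with $o=b$,
\[
\|P_a^k\|_{P_b^k}^2\le e^{4d+CS_k}.
\]
Let $E$ be the event that the classifier outputs $y(a)$. Cauchy--Schwarz gives $P_a^k(E)^2\le e^{4d+CS_k}P_b^k(E)$. Thus either $P_a^k(E)\le\frac12$ or $P_b^k(E)\ge\frac14e^{-4d-CS_k}$. In both cases, the error probability on the ideal tree satisfies
\begin{equation}\label{eq:err}
\delta\ge ce^{-CS_k}.
\end{equation}
For small enough $c_1$, this is at least $n^{-\eps/8}$, and Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Proof of Theorem 1 part two}
We use the fact that every continuous piecewise affine function with finitely many pieces is computed exactly by a ReLU MLP \cite[Theorem 2.1]{abmm}. Fix disjoint open balls $U_0,\dots,U_{k-1}\subset\R^d$. A node has \emph{colour} $\ell$ if its feature lies in $U_\ell$.

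\begin{proposition}[Messages of constant size]\label{prop:messages}
There is a constant $C$ such that for all $\Delta\ge C$ and $\gamma\in(0,1]$, there are ReLU MLPs $h^\ell:\R^d\times\R^{\cT_{\ell-1}}\to\R^{\cT_\ell}$, for $0\le\ell<k$, with the following properties.
\begin{enumerate}
\item The size, supremum norm and Lipschitz constant of $h^\ell$ are at most $C$, and $h^\ell(x,\cdot)=0$ for $x\notin U_\ell$.
\item Define statistics of the ideal tree recursively by
\[
\psi^\ell=h^\ell(X,Y),\qquad Y=\frac{\sqrt\Delta}{D+2}\sum_{j=1}^D\psi^{\ell-1}(\omega_j).
\]
Then $\E_a\psi^\ell_T=w(T)t_T(a)$ for all $a\in\cS$ and $T\in\cT_\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $h^0,\dots,h^{\ell-1}$ have been constructed. We use the notation of Appendix~\ref{sec:lower} at depth $\ell$. Let $\Omega=U_\ell\times\R^{\cT_{\ell-1}}$. Fix piecewise affine functions $h_1,h_2,\dots\in C_c(\Omega)$ that are dense in $C_c(\Omega)$ in the supremum norm. For $o\in\cS$, put $e_{j,o}(a)=\E_ah_j(X,Y-\mu(o))$. We claim that there is an integer $J$ such that
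\begin{equation}\label{eq:dual}
|u|_\ell\le J\max_{j\le J,\ o\in\cS}|\inner{u,e_{j,o}}|\qquad\text{for all }\Delta\ge J,\ \gamma\in(0,1],\ u\in\R^\cS.
\end{equation}
Given \eqref{eq:dual}, the separating hyperplane theorem puts each $w(T)t_T$, $T\in\cT_\ell$, in the convex hull of the vectors $\pm Je_{j,o}$. Let $h^\ell_T$ be the same convex combination of the functions $\pm Jh_j(x,\cdot-\mu(o))$. This has all the required properties.

Suppose that \eqref{eq:dual} fails for every $J$. Then there is a sequence of triples $(\Delta,\gamma,u)$ with $\Delta\to\infty$, $|u|_\ell=1$, and $\inner{u,e_{j,o}}\to0$ for every $j$ and $o$. We may assume that it is regular. By Proposition~\ref{prop:info}, the total variation norm of $\sum_au_aP_a^\ell$ is bounded. Density therefore gives
\begin{equation}\label{eq:allzero}
\sum_{a\in\cS}u_a\E_ah(X,Y-\mu(o))\to0\qquad\text{for all }h\in C_c(\Omega),\ o\in\cS.
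\end{equation}
By \eqref{eq:clusterbound} and Cauchy--Schwarz, every statistic $Z$ and every cluster $G$ with base $o$ satisfy
\begin{equation}\label{eq:cs}
\Big|\sum_{a\in G}u_a\E_aZ\Big|\le C(\E_oZ^2)^{1/2}.
\end{equation}
Fix such a $G$ and $o$. We show in three steps that $\Lambda_G(\zeta^\beta)\to0$ for every $\beta$. By Lemma~\ref{lem:cluster}, this contradicts $|u|_\ell=1$.

\emph{Step 1: isolating the cluster.}
Put $\psi_j^\circ=\psi^{\ell-1}(\omega_j)-\mu(o)/\sqrt\Delta$ and $\tilde Y=\Delta^{-1/2}\sum_{j\le D}\psi_j^\circ$. The vectors $\psi^\circ_j$ are bounded. By the induction hypothesis, their mean under $Q_a$ is $(\mu(a)-\mu(o))/\sqrt\Delta$. In particular, $\E_o\|\tilde Y\|^2=O(1)$. Since $\|\mu(o)\|_\infty\le\sqrt\Delta$, under $P_o^\ell$ we have
\[
Y-\mu(o)=\frac{\Delta\tilde Y-2\mu(o)}{D+2}=\tilde Y+o_P(1).
\]
If $o'$ is the base of another cluster, the same computation shows that $Y-\mu(o')$ is tight under $P_{o'}^\ell$. A heavy coordinate gives $\|\mu(o)-\mu(o')\|\to\infty$. Hence $\E_{o'}h(X,Y-\mu(o))^2\to0$, and by \eqref{eq:cs} the other clusters contribute $o(1)$ to \eqref{eq:allzero}. Using \eqref{eq:cs} again, together with the uniform continuity of $h$, we obtain
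\begin{equation}\label{eq:Gzero}
\sum_{a\in G}u_a\E_ah(X,\tilde Y)\to0\qquad\text{for all }h\in C_c(\Omega).
\end{equation}

\emph{Step 2: an exact generating function.}
Pass to a subsequence along which the covariance of $\psi_j^\circ$ under $Q_o$ converges to a matrix $\Sigma$. For fixed $z\in\R^{\cT_{\ell-1}}$, let
\[
\Pi=\prod_{j\le D}\big(1+\Delta^{-1/2}\inner{z,\psi_j^\circ}\big).
\]
The Poisson generating function gives $\E_a\Pi=\exp\inner{z,\mu(a)-\mu(o)}$. It also gives $\E_o\Pi^4=O(1)$, since $\psi_j^\circ$ is bounded and centred under $Q_o$. Expanding the logarithm and using the law of large numbers, we find that under $P_o^\ell$,
\[
\Pi=H(\tilde Y)+o_P(1),\qquad H(\tilde Y)=\exp\big(\inner{z,\tilde Y}-z^\top\Sigma z/2\big).
\]
Let $\chi_t$ be a continuous, compactly supported function with values in $[0,1]$ that equals $1$ on the ball of radius $t$. For fixed $t$, the variable $\chi_t(\tilde Y)(\Pi-H(\tilde Y))$ tends to zero in probability and is bounded in $L^4(P_o^\ell)$. It therefore tends to zero in $L^2(P_o^\ell)$. By Cauchy--Schwarz and Chebyshev's inequality, $\E_o[\Pi^2(1-\chi_t(\tilde Y))^2]=O(1/t)$.

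For $f\in C_c(U_\ell)$, apply \eqref{eq:Gzero} to $f(X)(\chi_tH)(\tilde Y)$. Use \eqref{eq:cs} to compare this with $f(X)\Pi$, and let $t\to\infty$. Since $X$ and $\Pi$ are independent under each $P^\ell_a$, we get
\begin{equation}\label{eq:F}
\int f(x)F(x,z)\,dx\to0,\qquad F(x,z)=\sum_{a\in G}u_a\,\varphi(x-\gamma m(a))\,e^{\inner{z,\mu(a)-\mu(o)}},
\end{equation}
where $\varphi$ is the standard Gaussian density on $\R^d$.

\emph{Step 3: recovering the moments.}
The functions $F$ extend to entire functions of $(x,z)$, and by \eqref{eq:entire} they are locally uniformly bounded. By \eqref{eq:F}, every locally uniform subsequential limit vanishes on the nonempty real open set $\Omega$, and hence everywhere. Montel's theorem shows that $F\to0$ locally uniformly. Let $\Theta(\zeta)=\exp(-\frac12\sum_{c\in[d]}\zeta_c^2)$. Then
\[
\frac{F(x+\gamma m(o),z)}{\varphi(x)}=\Lambda_G\big(\zeta\mapsto\Theta(\zeta)e^{(x,z)\cdot\zeta}\big)
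\]
also tends to zero locally uniformly. Taking Taylor coefficients in $(x,z)$ gives $\Lambda_G(g\Theta)\to0$ for every polynomial $g$. Finally, approximate $\zeta^\beta/\Theta$ by polynomials, uniformly on the polydisc in \eqref{eq:entire}. That inequality yields $\Lambda_G(\zeta^\beta)\to0$.
\end{proof}

\begin{proof}[Proof of part two of Theorem~\ref{thm:main}]
The network carries each node's own feature along the skip connections and computes
\[
\Psi_j^0=h^0(X_j),\qquad\Psi_j^\ell=h^\ell\big(X_j,\sqrt\Delta\,(\bM\Psi^{\ell-1})_j\big)\quad(1\le\ell<k),\qquad Z=\sqrt\Delta\,\bM\Psi^{k-1}.
\]
This takes $k$ convolutions and $O(1)$ neurons. Only nodes of colour $\ell$ can have $\Psi^\ell\ne0$.

Fix $i$ and apply Lemma~\ref{lem:coupling}. Let $x$ be a node in an intact branch at distance $k-\ell\ge2$ from $i$, and let $\omega_x$ be its subtree. We claim that $\Psi_x^\ell=\psi^\ell(\omega_x)$ whenever the parent of $x$ has colour $\ell+1$. This is clear for $\ell=0$. For $\ell\ge1$, both sides vanish unless $x$ has colour $\ell$. In that case, neither $x$ nor its parent has colour $\ell-1$, so only the children of $x$ contribute to $(\bM\Psi^{\ell-1})_x$. The induction hypothesis applies to these children, and $\deg(x)$ is their number plus two. The claim follows.

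For an intact neighbour $j$ of $i$, the same argument applies with one additional term when $k\ge2$. The input of $h^{k-1}$ also contains $\sqrt\Delta\,\Psi_i^{k-2}/\deg(j)=O(\Delta^{-1/2})$. By the Lipschitz bound,
\[
\Psi_j^{k-1}=\psi^{k-1}(\omega_j)+O(\Delta^{-1/2}).
\]
The self-loop at $i$ and the neighbours that are not intact change $Z_i$ by $O(\log n/\sqrt\Delta)=O(1)$. Part three of Lemma~\ref{lem:coupling} and a union bound now show that, with probability $1-O(n^{-c})$,
\[
\|Z_i-\mu(a_i)\|_\infty=O(\sqrt{\log n})\qquad\text{for all }i,
\]
where $\mu$ is taken at depth $k$. By Lemma~\ref{lem:small} and the finiteness of $\cT_{k-1}$, there is $c'>0$ with $\|\mu(a)-\mu(b)\|_\infty\ge c'\sqrt{S_k}$ whenever $y(a)\ne y(b)$. So if $S_k\ge C\log n$ with $C$ large, the output
\[
\min_{y(a)=0}\|Z_i-\mu(a)\|_\infty-\min_{y(a)=1}\|Z_i-\mu(a)\|_\infty
\]
has the correct sign at every node. It is computed by $O(1)$ further ReLU neurons.
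\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Suppose that $\gamma\le c\gamma_k^*$ with $c\le1$. For some pair of blocks in different classes, every separating tree has a subtree $T'$ with $\gamma^{2r(T')}\Delta^{v(T')}\le c^2\log n$. Thus $S_k\le c^2\log n$. Similarly, $\gamma\ge C\gamma_k^*$ with $C\ge1$ gives $S_k\ge\min\{\Delta,C^2\log n\}$, where $\Delta$ accounts for unmarked subtrees. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem 2}
Take a tree with levels $k,k-1,\dots,0$, in which the root $*$ has level $k$ and each vertex of level $\ell\ge1$ has $r_\ell$ children. A block assigns a sign $z_x$ to each vertex $x$. The prior is uniform, and in this subsection $\E$ denotes the average over blocks. The mean $m$ lists the signs of level $0$, and the class is $(1+z_*)/2$. For $x$ of positive level, let $\chi_x$ be the product of the signs of its children. Choose numbers $\lambda_x>0$ with sum less than $1/2$, and set
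\[
K(z,z')=1+\sum_x\lambda_x(z_x\chi'_x+\chi_xz'_x),\qquad\text{so that}\qquad
Bf=\E f+\sum_x\lambda_x\big(z_x\E[\chi_xf]+\chi_x\E[z_xf]\big).
\]
For $x$ of level $\ell\ge1$, let $T_x$ be the subtree rooted at $x$, with the vertices of level $0$ regarded as marks on their parents. It has depth $\ell-1$ and weight $w_\ell$, where
\[
w_1=\gamma^{r_1},\qquad w_\ell=\min\{1,\sqrt\Delta\,w_{\ell-1}\}^{r_\ell}.
\]

\begin{lemma}\label{lem:parity}
Let $1\le\ell\le k$, and let $T$ have depth at most $\ell-1$. Then
\[
Bt_T=g+\sum_{x\text{ of level }\ell}\lambda_x\E[\chi_xt_T]\,z_x,
\]
where $g$ depends only on signs of level less than $\ell$. If some coefficient in the sum is nonzero, then $w(T)\le w_\ell$. For $T=T_x$, the coefficient of $z_x$ is positive.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Each factor of $t_T$ depends only on signs of level at most $\ell-1$, and is affine in those of level $\ell-1$. The formula for $B$ then gives the stated form.

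If $\E[\chi_xt_T]\ne0$ for some $x$ of level $\ell$, then at least $r_\ell$ factors must involve signs of level $\ell-1$. For $\ell=1$ these factors are marks, and each contributes $\gamma$ to the weight. For $\ell\ge2$ they are branches, and by induction each contributes at most $\min\{1,\sqrt\Delta\,w_{\ell-1}\}$. Hence $w(T)\le w_\ell$.

Both multiplication and $B$ preserve nonnegativity of Fourier coefficients on the cube. So the coefficient of $\chi_x$ in $t_{T_x}$ is at least the product, over the children $x'$ of $x$, of the coefficient of $z_{x'}$ in the corresponding factor. This is positive by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Apply Lemma~\ref{lem:parity} to two blocks that differ only in $z_*$. This gives $S_k\le\Delta w_k^2$. Next, $Bt_{T_*}=g+\lambda_*c'z_*$ with $c'>0$. Neither $g$ nor $c'$ depends on $\lambda_*$, because the term of $B$ indexed by $*$ annihilates functions of the levels below $k-1$. If $\lambda_*$ avoids finitely many values, $T_*$ separates every pair of blocks in different classes. Then $S_k=\Delta w_k^2$.

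At the threshold, $w_k=\sqrt{\log n/\Delta}<1$. Solving $w_{\ell-1}=\Delta^{-1/2}w_\ell^{1/r_\ell}$ and $\gamma=w_1^{1/r_1}$ gives the stated formula.

It remains to write a positive rational $\alpha$ as $1/r_1+\dots+1/(r_1\cdots r_k)$. This is the classical Engel expansion. Take $r_1=\lceil1/\alpha\rceil$, and repeat with $r_1\alpha-1$ in place of $\alpha$ until the remainder is zero. Over a fixed denominator, the numerator is a nonnegative integer that strictly decreases, so the procedure stops.
\end{proof}

\subsection{Thresholds for the three examples}\label{sec:examples}
An unmarked tree has $t_T=1$, so every separating tree has a mark. Also, $S_k\le\Delta$ always holds.

For two equally likely blocks with $m=\pm1$ and $K=1+\Gamma mm'$, the path from the root to any mark shows that $S_k\le\gamma^2\Delta^k$. A path of depth $k-1$ ending in one mark has $Bt_T=\Gamma^km$. Hence $S_k=\min\{\Delta,\gamma^2\Delta^k\}$.

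For $\mathrm{XOR}(\lambda)$, write $\E_\pi$ for the average over blocks. By \eqref{eq:xor},
\begin{equation}\label{eq:B}
Bf=\E_\pi f+\Gamma s\,\E_\pi[sf]+\lambda\kappa\inner{m,\E_\pi[\kappa mf]},\qquad Bm=B(\kappa m)=\tfrac\lambda4\kappa m.
\end{equation}
When $\lambda=0$, the operator $B$ annihilates functions that are odd under $m\mapsto-m$, and all its outputs are even. Every vertex of a separating tree therefore has an even number of marks. The path to a marked vertex gives $S_k\le\gamma^4\Delta^k$. A path of depth $k-1$ ending in two marks equal to $2$ has $Bt_T=(1+\Gamma^ks)/2$. Hence
\begin{equation}\label{eq:S0}
S_k=\min\{\Delta,\gamma^4\Delta^k\}\qquad\text{for }\mathrm{XOR}(0).
\end{equation}

Now let $\lambda>0$. A tree separates two blocks with $\kappa=0$ only if $\E_\pi[st_T]\ne0$. Since $t_T$ has parity $(-1)^{r(T)}$, the tree has at least two marks. The union of the paths to two marks has at most $2k-1$ vertices, so $S_k\le\gamma^4\Delta^{2k-1}$. Conversely, join two paths of length $k-1$ at the root, and end each with the mark $2$. Then $t_T=(B^{k-1}m_2)^2$, and $Bt_T$ is a positive multiple of $1+\Gamma s$. This tree has weight $\min\{1,\gamma^2\Delta^{k-1}\}$. Hence $S_k=\min\{\Delta,\gamma^4\Delta^{2k-1}\}$.

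\subsection{Proof of Theorem 3 part one}
Let $\tau=\max\{\gamma,\Delta^{-(k-1)/2}\}$ and $\theta=\gamma/\tau\le1$. For large $n$, the hypothesis gives
\begin{equation}\label{eq:theta}
\theta^2\ge C^2\sqrt{\log n/\Delta}.
\end{equation}
In this subsection $C$ is the constant in the hypothesis, and implicit constants do not depend on it. Let
\[
\eta(x)=\min\{|x|,1\}=[x]_++[-x]_+-[x-1]_+-[-x-1]_+,
\]
and put $h(x)=\eta(x_2)-\eta(x_1)$ for $x\in\R^d$. The two-layer network is
\[
f=\bM\,h(\tau^{-1}\bM^{k-1}\bX),
\]
with $h$ applied to each row. For the three-layer network, first compute $[\bX]_+$ and $[-\bX]_+$, whose difference is $\bX$.

\emph{Reduction to the ideal tree.}
Fix $i$ and an intact neighbour $j$. Split row $j$ of $\bM^{k-1}$ as $p+p'$, where $p$ collects the random walks that avoid $i$ and $p'$ collects the others. A tree of maximum degree $2\Delta$ has adjacency norm at most $2\sqrt{2\Delta}$. The self-loops and the extra edges add at most $1+\log n$. So the restriction of $\bM$ to the $k$-neighbourhood of $i$ has operator norm $O(\Delta^{-1/2})$.

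A walk from $j$ that first visits $i$ at time $t\le k-1$ must be at $j$ at time $t-1$. This has probability $O(\Delta^{-(t-1)/2}\cdot\Delta^{-1})$. Row $i$ of $\bM^{k-1-t}$ has Euclidean norm $O(\Delta^{-(k-1-t)/2})$. Summing over $t$ gives
\[
\|p'\|_1=O(\Delta^{-1}),\qquad\|p'\|_2=O(\Delta^{-k/2}).
\]
The Gaussian noise is independent of the graph and the blocks. With probability $1-O(n^{-c})$, for all such pairs $i,j$,
\[
\tau^{-1}\Big\|\sum_xp'_xX_x\Big\|_\infty=O\big(\Delta^{-1}+\tau^{-1}\Delta^{-k/2}\sqrt{\log n}\big)=O\big(\sqrt{\log n/\Delta}\big).
\]
The vector $p$ is a function of $\omega_j$ alone. It is the law after $k-1$ steps of the walk on $\omega_j$, with self-loops and a parent added above the root, killed on reaching that parent. Let $\psi=h(\tau^{-1}\sum_xp_xX_x)$ and $\bar\psi(a)=\int\psi\,dP^{k-1}_a$. Since $h$ is bounded and Lipschitz, Lemma~\ref{lem:coupling} shows that with probability $1-O(n^{-c})$,
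\begin{equation}\label{eq:out}
f_i=(B\bar\psi)(a_i)+O\big(\sqrt{\log n/\Delta}\big)\qquad\text{for all }i.
\end{equation}

\emph{The mean message.}
The function $\bar\psi$ is invariant under $m\mapsto-m$, and changes sign when the first two coordinates are exchanged. By \eqref{eq:B},
\begin{equation}\label{eq:Bpsi}
B\bar\psi=\tfrac12\Gamma s\,\big(\bar\psi(e_2,0)+\bar\psi(e_2,1)\big).
\end{equation}
Outside an event of probability $e^{-\Omega(\Delta)}=o(\theta^2)$, every vertex of depth less than $k-1$ in the ideal tree has between $\Delta/2$ and $2\Delta$ children. Condition on such a shape. The blocks still follow the Markov chain $B$. Given the blocks, $\tau^{-1}\sum_xp_xX_x$ has law $\mathcal N(\theta V,\varsigma^2I_d)$, where $V=\sum_xp_xm(a_x)$ and $\varsigma=\|p\|_2/\tau$.

The walk moves down at every step with probability $1-O(1/\Delta)$. On that event, the subtrees of the root make independent contributions of size $O(1/\Delta)$ to $V$. Hence, uniformly over these shapes,
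\[
V\to B^{k-1}m=(\lambda/4)^{k-1}\kappa m\quad\text{in probability},\qquad\|V\|_\infty\le1,
\]
where $(m,\kappa)$ is the root block. The operator norm bound gives $\|p\|_2=O(\Delta^{-(k-1)/2})$. Cauchy--Schwarz gives a matching lower bound, since $p$ has mass $1-o(1)$ on $O(\Delta^{k-1})$ vertices. Thus $\varsigma=O(1)$, and $\varsigma=\Omega(1)$ whenever $\theta<1$.

The tent function $1-\eta$ is the characteristic function of the density $(1-\cos\xi)/(\pi\xi^2)$. For a standard Gaussian $g$, it follows that
\[
\mathcal R(x):=\E\eta(x+\varsigma g)-\E\eta(\varsigma g)=\int_\R(1-\cos x\xi)\,e^{-\varsigma^2\xi^2/2}\,\frac{1-\cos\xi}{\pi\xi^2}\,d\xi.
\]
Restricting the integral to $|\xi|\le1$ gives $\mathcal R(x)=\Omega(x^2)$ for $|x|\le1$. Also, $\mathcal R(\theta x)=O(\theta^2|x|)$ for $|x|\le1$. For $\theta=1$ this holds because $\eta$ is Lipschitz. For $\theta<1$ it follows from $1-\cos x\le x^2/2$ and $\varsigma=\Omega(1)$.

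The conditional mean of $\psi$ is $\E[\mathcal R(\theta V_2)-\mathcal R(\theta V_1)]$. When $m=e_2$, the second term is $o(\theta^2)$. The first is nonnegative, and it is $\Omega(\theta^2)$ when $\kappa=1$. By \eqref{eq:Bpsi}, $s\cdot B\bar\psi\ge c'\theta^2$ for some $c'>0$. For large $C$, \eqref{eq:theta} and \eqref{eq:out} show that every $f_i$ has the correct sign.\qed

\subsection{Proof of Theorem 3 part two}
The output at $i$ has the form $f(\bX)=g_0(X_i)+(\bM^kg_1(\bX))_i$, where $g_0,g_1:\R^d\to\R$ and $g_1$ acts on rows. Work on the ideal tree with a uniform root block, and let $f^{\rm e}(\bX)=\frac12(f(\bX)+f(-\bX))$. If $f^{\rm e}$ predicts the wrong class, then so does $f(\bX)$ or $f(-\bX)$. Negating all features preserves their joint law with the shape and the classes. So the error probability of $f$ is at least half that of $f^{\rm e}$.

Because $f$ is additive over nodes, $f^{\rm e}$ depends only on the shape and on the unordered pairs $\{X_x,-X_x\}$. Given the blocks, these pairs are independent, and their laws depend only on the classes. By \eqref{eq:B}, a child has the class of its parent with probability $(1+\Gamma)/2$, whatever the parent's block and whatever $\lambda$. Hence $f^{\rm e}$ has the same error probability in $\mathrm{XOR}(\lambda)$ as in $\mathrm{XOR}(0)$.

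By \eqref{eq:err} and \eqref{eq:S0}, the error probability of $f$ is at least $c\exp(-C\gamma^4\Delta^k)$. For small $c_2$, Lemma~\ref{lem:transfer} completes the proof.\qed

\subsection{Proof of Theorem 3 part three}
The output at $i$ is a function of $X_i$ and $(\bM^2g(\bX))_i$, for some vector-valued $g$ acting on rows. In the ideal tree, let the root $i$ have $D$ children, and let child $j$ have $D_j$ children. Writing $g_x=g(X_x)$, we have
\[
(D+1)(\bM^2g(\bX))_i=\frac{g_i+\sum_jg_j}{D+1}+\sum_j\frac{g_i+g_j+\sum_{x\text{ child of }j}g_x}{D_j+2}.
\]
Group the children $j$ by the value $r$ of $D_j$, and let $n_r$ be the size of group $r$. The output is determined by the shape, by $X_i$, and by two multisets for each group: the features of its members, and the pooled features of their children. List each multiset in an independent, uniformly random order.

The shape is independent of the root block. With probability $1-o(1)$, it satisfies $D\le2\Delta$ and $|D_j-\Delta|\le3\sqrt{\Delta\log\Delta}$ for all $j$. Condition on such a shape, so that there are $O(\sqrt{\Delta\log\Delta})$ nonempty groups. Condition also on a root block with $\kappa=0$. The groups are then independent.

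Let $\chi_r^2$ be the $\chi^2$ divergence of the two lists of group $r$ from independent standard Gaussians. For a Gaussian mixture, the second moment of the likelihood ratio is the expected exponential of the inner product of two independent copies of the mean. Therefore
\[
1+\chi_r^2=\E e^{\gamma^2(W_1+W_2)}\le\big(\E e^{tW_1}\,\E e^{tW_2}\big)^{1/2},\qquad t=2\gamma^2,
\]
where $W_1$ and $W_2$ are the inner products of two independent copies of the lists of means $m$ at depths one and two.

Let $n'=rn_r$. We may write $W_2=\sum_{x=1}^{n'}\inner{m(a_x),m(a'_{\sigma(x)})}$ for a uniform permutation $\sigma$. Given the blocks, its mean is $\inner{V,V'}/n'$, where $V=\sum_xm(a_x)$ and $V'$ is an independent copy of $V$. A transposition changes $W_2$ by at most $4$. Revealing $\sigma$ one value at a time, as in \cite{maurey}, gives a martingale with increments at most $4$ in absolute value. Thus
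\[
\E e^{tW_2}\le e^{8t^2n'}\,\E e^{t\inner{V,V'}/n'}.
\]
The vector $V$ is a sum of $n_r$ independent vectors of length at most $r$ in the plane spanned by $e_1,e_2$. Each is symmetric, because the root has $\kappa=0$. Hence $\E e^{\inner{x,V}}\le e^{n_rr^2\|x\|^2/2}$ for all $x$. With $\xi$ an independent standard Gaussian vector in that plane,
\[
\E e^{t\inner{V,V'}/n'}\le\E e^{t^2\|V\|^2/(2n_r)}=\E e^{t\inner{\xi,V}/\sqrt{n_r}}\le\E e^{t^2r^2\|\xi\|^2/2}=\frac1{1-t^2r^2}.
\]
Here $tr=O(\gamma^2\Delta)=o(1)$. The same bounds hold for $W_1$, with vectors of length $1$ and $n'=n_r$. It follows that
\[
\log(1+\chi_r^2)=O\big(\gamma^4(\Delta^2+\Delta n_r)\big).
\]
Sum over the nonempty groups and add $\gamma^2$ for the root feature. The total divergence satisfies
\[
\log(1+\chi^2)=O\big(\gamma^2+\gamma^4\Delta^{5/2}\sqrt{\log\Delta}\big)=o(1).
\]
So the prediction has the same law, up to $o(1)$ in total variation, for all four root blocks with $\kappa=0$. These blocks carry half of the prior, and two of them lie in each class. The error probability is therefore at least $\frac14-o(1)$, and Lemma~\ref{lem:transfer} completes the proof.\qed

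\end{document}
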